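\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EI}{\models_{EI}}
\newcommand{\set}[1]{\{#1\}}

\title{Approximate Implication for Bayesian Networks\\ by a Random Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian network is specified by one conditional independence (CI) statement per variable, and this list is called its \emph{recursive basis}. Kenig proved that every CI implied by the basis is also implied approximately: in every polymatroid, its conditional mutual information is at most the sum of those of the basis. That proof relies on the soundness, completeness and weak transitivity of $d$-separation, and on the I-measure.

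We give a short proof that needs none of these. The assumed implication is applied once, to a random coloring of the variables. One outcome of the coloring then shows how to derive the inequality with the chain rule. We also give short proofs of the three accompanying theorems of Kenig, which concern saturated CIs, marginal CIs, and the intersection axiom.
\end{abstract}

\section{Introduction}

A graphical model is built from a short list $\Sigma$ of conditional independence statements (CIs), and is then used to deduce further CIs. When the list is learned from data, its members hold only up to an error, and one wants to bound the error of a deduced statement $\tau$. Kenig and Suciu~\cite{KS} measure the error $h(\sigma)$ of a CI $\sigma$ by its conditional mutual information. Their \emph{relaxation problem} asks when an exact implication $\Sigma\Rightarrow\tau$ can be upgraded to an inequality $h(\tau)\le\lambda\sum_{\sigma\in\Sigma}h(\sigma)$.

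The main theorem of Kenig~\cite[Theorem~4.3]{K23} answers this for Bayesian networks. If $\Sigma$ is the recursive basis of a network, then every exact implication relaxes with $\lambda=1$, and the inequality holds for all polymatroids. This paper gives a simpler proof of that theorem.

\textbf{Results.}
Our proof (Section~\ref{sec:recursive}) consists of two short lemmas. Let $\tau=(A;B|C)$. Color $C$ white, color the other variables red or blue at random, and blacken each variable at which red and blue meet, together with its descendants. This experiment satisfies $\Sigma$, so it satisfies $\tau$. Given that $C$ stays white, $A$ can be all red and $B$ can be all blue. By independence, both can happen at once. For such an outcome, the mutual information between red and blue given white grows, as the variables are added in order, by at most one term of $\Sigma$ per variable.

For completeness we also reprove the other three theorems of~\cite{K23}, with the same bounds (Table~\ref{tab:summary}). All four statements are Kenig's, and our contribution lies in the proofs.

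\begin{table}[t]
\centering
\begin{tabular}{|l|c|l|}
\hline
Antecedents & Factor & Distribution used in the proof\\
\hline\hline
Intersection axiom (Thm.~\ref{thm:intersection}) & $\infty$ & three noisy copies of a bit\\
Saturated CIs, conditionals (Thm.~\ref{thm:saturated}) & $\min\set{|A|,|B|}$ & copies of a bit\\
Recursive basis (Thm.~\ref{thm:recursive}) & $1$ & random coloring\\
Marginal CIs (Thm.~\ref{thm:marginal}) & $\min\set{|A|,|B|}$ & parity\\
\hline
\end{tabular}
\caption{The relaxation bounds of~\cite{K23}, and the tool with which each is proved here.}
\label{tab:summary}
\end{table}

\textbf{Related Work.}
Verma and Pearl~\cite{VP} proved that $d$-separation is sound, by an induction that distinguishes cases according to where the last variable occurs in $\tau$. Geiger and Pearl~\cite{GP} proved that it is complete, by pruning the graph around a minimal active trail and constructing a Gaussian counterexample. Steudel, Janzing and Sch\"olkopf~\cite{SJS} treat exact soundness for general submodular information measures.

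The bound with $\lambda=1$ was first stated in~\cite{K21}.\footnote{The statement in~\cite{K21} assumes the implication only for polymatroids with a nonnegative I-measure. That hypothesis is too weak: under it $(X_1;X_2)$ implies $(X_1;X_2|X_3)$, which fails for independent fair bits $X_1,X_2$ and $X_3=X_1\oplus X_2$. We prove the statement of~\cite{K23}. Theorem numbers and descriptions of proofs refer to the arXiv versions of both papers.} The simplified proof in~\cite{K23} is the closest earlier work. It is a three-case induction in the manner of~\cite{VP}. Each case invokes both the soundness and the completeness of $d$-separation, one also uses Yeung's I-measure~\cite{Yeung}, and another uses weak transitivity~\cite{Pearl}. When $h$ is the entropy of a distribution there is a standard shortcut: the total error of $\Sigma$ is the Kullback--Leibler divergence to the nearest distribution satisfying $\Sigma$ (see~\cite{KF}), and likewise for $\tau$. This does not give the theorem, because not every polymatroid is a limit of entropies~\cite{ZY}.

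The coloring that we end up with is a familiar object. It is a separation of the moral graph of an ancestral set, as in the criterion of Lauritzen, Dawid, Larsen and Leimer~\cite{LDLL}. The known way to obtain it from an implication is to prove completeness of $d$-separation, and then the equivalence of the two graphical criteria. The random experiment of Lemma~\ref{lem:exists} replaces both steps, and we are not aware of an earlier use of it.

The other three proofs are built from known ingredients. For saturated CIs we test the implication on the step functions of~\cite{KS}, inside a closure procedure like the one used for multivalued dependencies~\cite{Beeri}. For marginal CIs we use the parity distribution of Geiger, Paz and Pearl~\cite{GPP}, as~\cite{K23} does, with a quantitative form of their mixing axiom. The distribution for the intersection axiom is one of the seven independent components of the example in~\cite{K23}.

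\textbf{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:exact} fix the notation, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:intersection} treats the intersection axiom. Section~\ref{sec:properties} contains two observations needed for saturated CIs (Section~\ref{sec:saturated}) and marginal CIs (Section~\ref{sec:marginal}). The main theorem is proved in Section~\ref{sec:recursive}, which can be read directly after Section~\ref{sec:results}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\Omega=\set{X_1,\dots,X_n}$ is a set of variables. Juxtaposition denotes union, and a variable is identified with its singleton.

\subsection{Conditional Independence}

A \emph{CI} is a triple $(X;Y|Z)$ of subsets of $\Omega$. A joint distribution of the variables, with finite domains, \emph{satisfies} it if $X$ and $Y$ are independent given $Z$, and \emph{violates} it otherwise. The CI is \emph{saturated} if $XYZ=\Omega$. It is \emph{marginal}, and written $(X;Y)$, if $Z=\emptyset$. The \emph{conditional} $Z\to Y$ is the triple $(Y;Y|Z)$.

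\subsection{Background on Information Theory}

A \emph{polymatroid} is a monotone, submodular function $h:2^\Omega\to\mathbb{R}$ with $h(\emptyset)=0$. The set of polymatroids is $\Gamma_n$. For $h\in\Gamma_n$ let $h(X|Z)=h(XZ)-h(Z)$ and
\[
I_h(X;Y|Z)=h(XZ)+h(YZ)-h(XYZ)-h(Z).
\]
This quantity is symmetric in $X$ and $Y$, lies between $0$ and $h(X|Z)$, and does not change when members of $Z$ are deleted from $X$ or $Y$. Expanding the definition gives the \emph{chain rule}
\begin{equation}
\label{eq:chain}
I_h(X;VY|Z)=I_h(X;V|Z)+I_h(X;Y|VZ).
\end{equation}
Take $V\subseteq Y$ in~\eqref{eq:chain}. Both terms on the right are nonnegative, so $I_h$ cannot increase when we add part of a side to the condition, or when we shrink a side. Doing these in turn, on both sides, gives
\begin{equation}
\label{eq:mono}
I_h(X';Y'|Z')\le I_h(X;Y|Z)\qquad\text{if } X'\subseteq X,\quad Y'\subseteq Y,\quad Z\subseteq Z'\subseteq XYZ.
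\end{equation}
The entropy function $h$ of a distribution, measured in bits, is a polymatroid. The distribution satisfies $(X;Y|Z)$ exactly when $I_h(X;Y|Z)=0$.

\section{Exact Implication for Bayesian Networks}
\label{sec:exact}

For a CI $\sigma=(X;Y|Z)$ let $h(\sigma)=I_h(X;Y|Z)$, and for a set of CIs let $h(\Sigma)=\sum_{\sigma\in\Sigma}h(\sigma)$.

\begin{defn}
We say that $\Sigma$ \emph{implies} $\tau$, written $\Gamma_n\EI\Sigma\Rightarrow\tau$, if $h(\tau)=0$ for every $h\in\Gamma_n$ with $h(\Sigma)=0$. We write $\Gamma_n\models h(\tau)\le\lambda h(\Sigma)$ if this inequality holds for every $h\in\Gamma_n$.
\end{defn}

In particular, if $\Sigma$ implies $\tau$, then every distribution that satisfies $\Sigma$ satisfies $\tau$.

The graph of a Bayesian network, with its vertices in topological order, is given by a set of \emph{parents} $\pi_i\subseteq\set{X_1,\dots,X_{i-1}}$ for each $X_i$. Its \emph{recursive basis} is $\Sigma=\set{\sigma_1,\dots,\sigma_n}$, where
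\begin{equation}
\label{eq:basis}
\sigma_i=\bigl(X_i\,;\,\set{X_1,\dots,X_{i-1}}\setminus\pi_i\,\big|\,\pi_i\bigr).
\end{equation}
The \emph{family} of $X_i$ is the set $\set{X_i}\cup\pi_i$.

\section{Formal Statement of Results and Practical Implications}
\label{sec:results}

The following are Theorems~4.1--4.4 of~\cite{K23}. In the last three, $\tau=(A;B|C)$ is an arbitrary CI.

\begin{theorem}
\label{thm:intersection}
For every $\lambda>0$, some strictly positive distribution of three variables $A,B,C$ has an entropy function $h$ with $\lambda\bigl(I_h(A;B|C)+I_h(A;C|B)\bigr)<I_h(A;BC)$.
\end{theorem}

\begin{theorem}
\label{thm:saturated}
If $\Sigma$ consists of saturated CIs and conditionals, then
\[
\Gamma_n\EI\Sigma\Rightarrow\tau\qquad\text{if and only if}\qquad\Gamma_n\models h(\tau)\le\min\set{|A|,|B|}\,h(\Sigma).
\]
\end{theorem}

\begin{theorem}[Main theorem]
\label{thm:recursive}
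If $\Sigma$ is a recursive basis~\eqref{eq:basis}, then
\[
\Gamma_n\EI\Sigma\Rightarrow\tau\qquad\text{if and only if}\qquad\Gamma_n\models h(\tau)\le h(\Sigma).
\]
\end{theorem}

\begin{theorem}
\label{thm:marginal}
If $\Sigma$ consists of marginal CIs, then
\[
\Gamma_n\EI\Sigma\Rightarrow\tau\qquad\text{if and only if}\qquad\Gamma_n\models h(\tau)\le\min\set{|A|,|B|}\,h(\Sigma).
\]
\end{theorem}

In each equivalence the inequality gives the implication, because $h(\tau)\ge0$. We therefore prove only the converse.

In practice, the hypothesis of Theorem~\ref{thm:recursive} is checked on the graph: the recursive basis implies $(A;B|C)$ whenever $C$ $d$-separates $A$ from $B$~\cite{VP}. So the error of any CI found by $d$-separation is at most the total error of the basis. The proofs below do not use $d$-separation.

\section{The Intersection Axiom}
\label{sec:intersection}

\begin{proof}[Proof of Theorem~\ref{thm:intersection}]
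With probability $1-\varepsilon$ let $A=B=C$ be one fair bit, and with probability $\varepsilon$ let $(A,B,C)$ be uniform on $\set{0,1}^3$. At $\varepsilon=0$ the required inequality reads $0<1$. Entropy is continuous, so the inequality still holds for small $\varepsilon>0$, and then the distribution is strictly positive.
\end{proof}

\section{Properties of Exact Implication}
\label{sec:properties}

This section is used only for Theorems~\ref{thm:saturated} and~\ref{thm:marginal}. As in~\cite{K23}, both reduce to consequents with a single variable on one side.

\begin{lemma}
\label{lem:single}
Suppose that $\Gamma_n\models I_h(a;B|C)\le h(\Sigma)$ whenever $a\in\Omega$ and $\Sigma$ implies $(a;B|C)$. Then $\Gamma_n\models I_h(A;B|C)\le\min\set{|A|,|B|}\,h(\Sigma)$ whenever $\Sigma$ implies $(A;B|C)$.
\end{lemma}
\begin{proof}
By symmetry let $A=a_1\dots a_k$ with $k\le|B|$. By~\eqref{eq:chain},
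\[
I_h(A;B|C)=\sum_{j=1}^k I_h(a_j;B|Ca_1\dots a_{j-1}).
\]
The terms are nonnegative, so they all vanish when $h(\Sigma)=0$. Thus $\Sigma$ implies each of the $k$ CIs on the right, and each term is at most $h(\Sigma)$.
\end{proof}

For a nonempty $U\subseteq\Omega$ we define two distributions, in both of which the variables outside $U$ are constant. In $\mathrm{copy}(U)$, the variables of $U$ all equal one fair bit. In $\mathrm{parity}(U)$, they are uniform over the bit strings with an even sum.

\begin{lemma}
\label{lem:tests}
Let $\sigma=(X;Y|Z)$.
\begin{enumerate}
\item $\mathrm{copy}(U)$ violates $\sigma$ if and only if $U$ meets both $X$ and $Y$, and $U\cap Z=\emptyset$.
\item If $X,Y,Z$ are pairwise disjoint, then $\mathrm{parity}(U)$ violates $\sigma$ if and only if $U$ meets both $X$ and $Y$, and $U\subseteq XYZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $[\cdot]$ for the indicator of a condition. The two entropy functions are $h(S)=[S\cap U\neq\emptyset]$ and $h(S)=|S\cap U|-[U\subseteq S]$. In the first case $h(\sigma)=0$ unless $U\cap Z=\emptyset$. In the second the cardinalities cancel, and $h(\sigma)=0$ unless $U\subseteq XYZ$. When the respective condition holds, substitution gives $h(\sigma)=[X\cap U\ne\emptyset]\cdot[Y\cap U\ne\emptyset]$.
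\end{proof}

\section{Approximate Implication for Saturated CIs}
\label{sec:saturated}

\begin{proof}[Proof of Theorem~\ref{thm:saturated}]
Since $I_h(Y;Y|Z)=I_h(\Omega;Y|Z)$, we may regard each conditional as a saturated CI. By Lemma~\ref{lem:single}, it suffices to prove $h(\tau)\le h(\Sigma)$ for an implied CI $\tau=(a;B|C)$.

Start with $D=C$, and repeat the following step while $a\notin D$ and $B\not\subseteq D$. The distribution $\mathrm{copy}(\Omega\setminus D)$ violates $\tau$, so it violates some $\sigma=(X;Y|Z)\in\Sigma$. By Lemma~\ref{lem:tests}, $D$ contains $Z$ but contains neither $X$ nor $Y$. As $\sigma$ is saturated and $a\notin Z$, we may assume that $a\in X$. By~\eqref{eq:chain} and~\eqref{eq:mono},
\[
I_h(a;DY|C)=I_h(a;D|C)+I_h(a;Y|D)\le I_h(a;D|C)+h(\sigma).
\]
Replace $D$ by $DY$. From now on $D$ contains $Y$, so $\sigma$ is never chosen again.

Initially $I_h(a;D|C)=0$, so the loop ends with $I_h(a;D|C)\le h(\Sigma)$. If it ends with $B\subseteq D$, then $h(\tau)\le I_h(a;D|C)$ by~\eqref{eq:mono}. If it ends with $a\in D$, then $h(\tau)\le h(a|C)=I_h(a;D|C)$.
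\end{proof}

The proof, including the reduction of Lemma~\ref{lem:single}, needs the implication only for the distributions $\mathrm{copy}(U)$. Their I-measures are nonnegative, so it also gives the stronger form in~\cite[Theorem~7.1]{K23}.

\section{Approximate Implication for Recursive CIs}
\label{sec:recursive}

Let $\Sigma$ be the recursive basis~\eqref{eq:basis}. We color the variables red, blue, white and black. A family is \emph{pure} if its colors all lie in $\set{\text{red},\text{white}}$, or all lie in $\set{\text{blue},\text{white}}$. A coloring is \emph{admissible} if every variable that is not black has a pure family.

\begin{lemma}
\label{lem:exists}
Suppose that $\Sigma$ implies $(A;B|C)$, where $A$ and $B$ are disjoint from $C$. Then there is an admissible coloring in which $A$ is red, $B$ is blue, and the set of white variables is $C$.
\end{lemma}
\begin{proof}
Color $X_1,\dots,X_n$ in this order. Make $X_i$ white if $X_i\in C$, and otherwise red or blue according to a fresh fair coin. If the family of $X_i$ is now not pure, change the color of $X_i$ to black. Every outcome is admissible, and only variables of $C$ can be white.

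The color of $X_i$ is a function of the colors of its parents and of a fresh coin. Hence the joint distribution $p$ of the colors satisfies $\Sigma$, and therefore it satisfies $(A;B|C)$. If all coins show red, then no variable turns black, so $A$ is red and $C$ is white. If all coins show blue, then likewise $B$ is blue and $C$ is white. Thus
\[
p(A\text{ red},\,B\text{ blue}\mid C\text{ white})=p(A\text{ red}\mid C\text{ white})\cdot p(B\text{ blue}\mid C\text{ white})>0,
\]
and some outcome is as required.
\end{proof}

\begin{lemma}
\label{lem:bound}
Let $R$, $L$ and $W$ be the sets of red, blue and white variables of an admissible coloring. Then $I_h(R;L|W)\le h(\Sigma)$ for every $h\in\Gamma_n$.
\end{lemma}
\begin{proof}
Let $R_i,L_i,W_i$ be the intersections of $R,L,W$ with $\set{X_1,\dots,X_i}$, and let $f_i=I_h(R_i;L_i|W_i)$. Since $f_0=0$, it suffices to show that $f_i\le f_{i-1}+h(\sigma_i)$.

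If $X_i$ is black, then $f_i=f_{i-1}$. Otherwise its family is pure, and by symmetry we may assume that the family uses only red and white. Then $L_i=L_{i-1}$ and $\pi_i\subseteq R_{i-1}W_{i-1}$, so
\[
f_i\;\le\;I_h(R_{i-1}X_i;L_{i-1}|W_{i-1})\;=\;f_{i-1}+I_h(X_i;L_{i-1}|R_{i-1}W_{i-1})\;\le\;f_{i-1}+h(\sigma_i).
\]
The equality is~\eqref{eq:chain}, and both inequalities are instances of~\eqref{eq:mono}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
Suppose that $\Sigma$ implies $\tau=(A;B|C)$. Delete the members of $C$ from $A$ and $B$, which does not change $h(\tau)$. Take the coloring of Lemma~\ref{lem:exists}, so that $A\subseteq R$, $B\subseteq L$ and $C=W$. By~\eqref{eq:mono} and Lemma~\ref{lem:bound}, every $h\in\Gamma_n$ satisfies
\[
I_h(A;B|C)\le I_h(R;L|W)\le h(\Sigma).\qedhere
\]
\end{proof}

\subsection{Tightness of the Bound}

An example from~\cite{K23} shows that the factor $1$ cannot be lowered. Let $\pi_i=\set{X_2,\dots,X_{i-1}}$, so that $\sigma_i=(X_i;X_1|X_2\dots X_{i-1})$ for $i\ge2$. Then~\eqref{eq:chain} gives $I_h(X_1;X_2\dots X_n)=h(\Sigma)$ for every $h$.

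\section{Approximate Implication for Marginal CIs}
\label{sec:marginal}

We first follow the usual convention that the two sides of each marginal antecedent are disjoint. Remark~\ref{rem:overlap} removes it.

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
By Lemma~\ref{lem:single}, it suffices to prove $h(\tau)\le h(\Sigma)$ for an implied CI $\tau=(a;B|C)$. We may assume that $a\notin C$ and $B\cap C=\emptyset$. Then $a\notin B$, since otherwise $\mathrm{copy}(a)$ would satisfy $\Sigma$ and violate $\tau$.

Let $T=aBC$. We maintain a set $U$ with $a\in U\subseteq T$. Start with $U=T$, and repeat the following step while $U$ meets $B$. The distribution $\mathrm{parity}(U)$ violates $\tau$, so it violates some $\sigma=(X;Y)\in\Sigma$. By Lemma~\ref{lem:tests}, the sets $U'=U\cap X$ and $P=U\cap Y$ are nonempty and partition $U$. We may assume that $a\in U'$. By~\eqref{eq:chain} and~\eqref{eq:mono},
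\begin{equation}
\label{eq:mix}
I_h(U';T\setminus U')=I_h(U';P)+I_h(U';T\setminus U\,|\,P)\le I_h(X;P)+I_h(U;T\setminus U),
\end{equation}
and $I_h(X;P)\le h(\sigma)$. Replace $U$ by $U'$. From now on $U$ is disjoint from $Y$, so $\sigma$ is never chosen again.

Initially $I_h(U;T\setminus U)=0$, so the loop ends with $I_h(U;T\setminus U)\le h(\Sigma)$. At that point $a\in U$, $B\subseteq T\setminus U$ and $C\subseteq T$. Hence $h(\tau)\le I_h(U;T\setminus U)$ by~\eqref{eq:mono}.
\end{proof}

\begin{remark}
\label{rem:overlap}
Suppose that sides may overlap, and let $K$ be the union of the sets $X\cap Y$ over $(X;Y)\in\Sigma$. If $a\in K$, then $h(\tau)\le I_h(a;a)\le h(\Sigma)$. Otherwise run the proof with $T=aBC\setminus K$. The variables of $K$ are constant in every distribution used, so they can be deleted from $\sigma$ before applying Lemma~\ref{lem:tests}. Let $P_\sigma$ be the set removed by $\sigma$, with $P_\sigma=\emptyset$ if $\sigma$ was never chosen. For the final $U$, the set $D=T\setminus U$ is the union of the sets $P_\sigma$, and
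\[
h(\tau)\le I_h(U;DK)\le I_h(U;D)+h(K|D)\le\sum_{\sigma=(X;Y)\in\Sigma}\bigl(I_h(X;P_\sigma)+h(X\cap Y|P_\sigma)\bigr),
\]
where the last step uses~\eqref{eq:mix} and submodularity. The summand for $\sigma$ is at most $I_h(X;P_\sigma)+I_h(X;Y|P_\sigma)=h(\sigma)$.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

One distribution of colors turns an exact implication from a recursive basis into an admissible coloring, and the chain rule turns that coloring into an inequality with the optimal factor. The bounds for saturated and marginal CIs follow a similar plan, in which test distributions select the antecedents to be added up. There the factor $\min\set{|A|,|B|}$ comes only from treating the variables of one side separately in Lemma~\ref{lem:single}. We have not determined whether it can be replaced by a constant.

\end{document}
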